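# Optimal Memory and Witness Size for Constrained Weak Subgame Perfect Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brihaye, Bruyère, Goeminne and Raskin showed that, in a game with $n$ vertices, $k$ players and classical prefix-independent $\omega$-regular objectives, every payoff of a weak subgame perfect equilibrium (weak SPE) has a symbolic witness of size $O(n^3k)$ and can be achieved with memory $O(n^3k)$. We determine how far these bounds can be improved. For $4\log n\le k\le n$, the worst-case memory is $\Theta(n^2k^2)$ for Explicit Muller, Muller, Rabin, and Streett objectives, $\Theta(nk^3)$ for Parity objectives, and $\Theta(nk^2)$ for Co-Büchi objectives. For Büchi objectives it is $nk^2$ up to a factor $O(\log\log n)$. In the same range, the witness bound is optimal for the first four classes. For Reachability and Safety objectives, we determine the memory up to a polynomial in $k$ once $n$ exceeds a constant multiple of $k^2$. Its exponential part, previously bounded by $8^k$, is $2^k$ on graphs of polynomial size and $3^k$ on graphs of unrestricted size. All our memory lower bounds also hold for SPEs.

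## 1 Introduction

In multiplayer games on graphs, an equilibrium describes components that have no reason to depart from their prescribed behavior. A *subgame perfect equilibrium* (SPE) has this property after every history. A *weak* SPE [2] only has to resist deviations that modify finitely many decisions. In synthesis, one usually wants an equilibrium with a prescribed payoff, implemented by small machines.

Brihaye, Bruyère, Goeminne and Raskin [1] studied this constrained problem for weak SPEs and nine classes of $\omega$-regular objectives. Their central object is a *symbolic witness*. For prefix-independent objectives, $n$ vertices and $k$ players, it consists of at most $nk+1$ lassoes of length at most $2n^2$. It yields strategies with $O(n^3k)$ memory states. For Reachability and Safety objectives, their memory bound is $O(n^3k\,8^k)$. No lower bounds accompany these results. We ask how much memory, and how large a witness, are really needed.

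**Main contributions.** Our results are the following.

- For $4\log n\le k\le n$, we determine the worst-case memory *up to a constant factor* for Explicit Muller, Muller, Rabin, Streett, Parity, and Co-Büchi objectives (Table 1). The bound $O(n^3k)$ is attained when $k=\Theta(n)$, already for Parity objectives, and can be improved whenever $k=o(n)$. For Büchi objectives our bounds match when $k=\Theta(n)$ or $k\le n^{O(1/\log\log n)}$. In between, we leave a gap of at most $O(\log\log n)$.
- In the same range, the *symbolic witnesses of [1] are optimal* for Explicit Muller, Muller, Rabin, and Streett objectives. A single game requires $\Omega(nk)$ different lassoes, each of length $\Omega(n^2)$.
- For Reachability and Safety objectives, and $n$ at least a constant multiple of $k^2$, the worst-case memory equals $\sum_{u}\binom ku\min(n,2^u)$ up to a polynomial in $k$. This describes the whole transition from $2^k$ to $3^k$ as the graph grows.

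In each lower bound, the constraint only asks that one player wins, and it is met by a genuine SPE. The memory lower bounds therefore apply to SPEs too.

**Related work and additional contributions.** Finite memory suffices for constrained SPEs with $\omega$-regular objectives [9]. The complexity of constrained existence has since been settled for SPEs in Parity games [5] and for weak SPEs in mean-payoff games [4]. We know of no earlier matching memory bounds for the problem studied here.

The closest work on memory is that of Main [8] on Nash equilibria. To match or improve the payoff of a Nash equilibrium, he shows that $O(k^2)$ states suffice for Reachability and Safety, $n+k^2+k$ for Büchi, and $n+2k$ for Co-Büchi objectives. Our lower bounds show that none of these bounds survives subgame perfection. On the other hand, Nash equilibria of two-player Büchi games can require memory linear in $n$ [8], whereas for weak SPEs we obtain a bound independent of $n$, even for Parity objectives.

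Without a constraint, weak SPEs with memory bounded by a number of outcomes are constructed in [3], and positional ones under conditions on the preferences. We show that a positional weak SPE exists for all prefix-independent Boolean objectives. For these objectives, the need for memory is thus entirely due to the constraint.

We borrow several ideas. The upper bounds use the payoff labelings of [1,3], the consistent plays of [4,5], and the observation of [8] that some deviations need no reaction. The lower bounds use escape edges to force a player to win, in the manner of the hardness proofs of [1,10], and antichains of subsets, as in [6]. The graph used for Büchi objectives adapts the induced matchings of Fischer et al. [7].

**Structure of the paper.** Section 2 fixes the notation and states the problem. Sections 3 and 4 give the upper and lower bounds for prefix-independent objectives. Section 5 treats Reachability and Safety objectives, and Section 6 concludes.

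## 2 Preliminaries

We use the model of [1]. We write $[m]=\{1,\dots,m\}$, $\log$ is in base 2, and all hidden constants are absolute.

**Multiplayer Boolean games.** A game consists of a finite set $\Pi$ of players, a finite directed graph $(V,E)$ without dead ends, a partition $(V_i)_{i\in\Pi}$ of $V$, an initial vertex $v_0$, and functions $\mathrm{Gain}_i:V^\omega\to\{0,1\}$. Player $i$ *owns* the vertices of $V_i$. *Plays* are infinite paths, and *histories* are finite paths from $v_0$. Player $i$ *wins* $\rho$ if $\mathrm{Gain}_i(\rho)=1$. The *payoff* of $\rho$ is the vector $\mathrm{Gain}(\rho)$, and payoffs are ordered componentwise.

A Reachability (resp. Safety) objective asks to visit (resp. avoid) a set $F_i$. The other objectives depend only on the set $X=\mathrm{Inf}(\rho)$ of vertices visited infinitely often, so they are *prefix-independent*:

- *Büchi*: $X\cap F_i\ne\emptyset$. *Co-Büchi*: $X\cap F_i=\emptyset$.
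- *Parity*: the largest color in $X$, for the player's own coloring, is even.
- *Explicit Muller* (resp. *Muller*): $X$ (resp. its set of colors) belongs to a given family.
- *Rabin*: $X$ meets $G$ and avoids $R$ for some pair $(G,R)$ of a given list. *Streett*: this holds for no pair of the list.

A *strategy* $\sigma_i$ maps each history $hv$ with $v\in V_i$ to a successor of $v$. A *Moore machine* has a finite set $M$ of states, an initial state $m_0$, an update function $M\times V\to M$, and a next-action function $\alpha:M\times V_i\to V$. It defines the strategy $\sigma_i(hv)=\alpha(m,v)$, where $m$ is the state reached after reading $h$. The *size* of a strategy is the least number of states of such a machine, and strategies of size 1 are *positional*. The size of a strategy profile is the largest size of its strategies.

**Solution concepts.** Given a profile $\sigma$ and a history $hv$, the *subgame outcome* $\mathrm{out}(hv)$ is the play from $v$ that $\sigma$ produces after $hv$. We put $\mathrm{pay}(hv)=\mathrm{Gain}(h\cdot\mathrm{out}(hv))$. The payoff of $\sigma$ is $\mathrm{pay}(v_0)$.

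The profile is an *SPE* if, for every history $hv$, no player $i$ can increase $\mathrm{pay}_i(hv)$ by changing his strategy. It is a *weak SPE* if he cannot do so by changing it on finitely many histories. Every SPE is a weak SPE.

**Proposition 1 ([2]).** *A profile is a weak SPE if and only if, for every history $hv$ with $v\in V_i$ and every successor $v'$ of $v$,*
$$\mathrm{pay}_i(hvv')\le \mathrm{pay}_i(hv).\tag{1}$$

**Memory problem.** We study the following quantity.

**Definition 2 (Worst-case memory).** Fix a class of objectives. Then $\mathrm{Mem}(n,k)$ is the least $b$ such that, in every game of this class with at most $n$ vertices and at most $k$ players, every payoff of a weak SPE is the payoff of a weak SPE of size at most $b$.

Table 1 summarizes our results. It uses the function
$$\Phi(n,k)=\sum_{S\subseteq[k]}\min\big(n,2^{k-|S|}\big).$$

*Table 1: Worst-case memory. The first four rows assume $4\log n\le k\le n$. The last row assumes $k\ge 3$ and $n\ge\gamma k^2$, for an absolute constant $\gamma$.*

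| Objectives | Bound of [1] | Upper bound | Lower bound |
|---|---|---|---|
| Explicit Muller, Muller, Rabin, Streett | $O(n^3k)$ | $O(n^2k^2)$ | $\Omega(n^2k^2)$ |
| Parity | $O(n^3k)$ | $O(nk^3)$ | $\Omega(nk^3)$ |
| Co-Büchi | $O(n^3k)$ | $O(nk^2)$ | $\Omega(nk^2)$ |
| Büchi | $O(n^3k)$ | $O(nk^2)$ | $\Omega(k^3+nk^2/\log\log n)$ |
| Reachability, Safety | $O(n^3k\,8^k)$ | $O(k^3\Phi(n,k))$ | $\Omega(\Phi(n,k)/k^4)$ |

In Sections 3 and 4 we put $N=\min(n,2^k)$ and
$$\tau=\begin{cases}n&\text{for Explicit Muller, Muller, Rabin, and Streett objectives,}\\ k&\text{for Parity objectives,}\\ 1&\text{for Büchi and Co-Büchi objectives.}\end{cases}$$

## 3 Upper bounds for prefix-independent objectives

In this section, we show that memory is governed by the number of different continuations needed *from one vertex*, which can be much smaller than the total length of a witness.

**Theorem 3.** *For $k\le n$ and each of the seven prefix-independent classes, $\mathrm{Mem}(n,k)=O(k^2N\tau)$.*

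**Closed witnesses.** Fix a weak SPE $\sigma$ with payoff $p^0$. We may assume that every vertex is reachable from $v_0$. Let $P(v)$ be the set of payoffs $\mathrm{pay}(hv)$ over all histories $hv$, and put
$$\lambda_i(v)=\min\{p_i\mid p\in P(v)\},\qquad U_p=\{v\mid p\in P(v)\}.$$
A play $\rho$ is *consistent* if $\mathrm{Gain}_i(\rho)\ge\lambda_i(v)$ whenever $\rho$ visits a vertex $v\in V_i$. We use three facts.

- **(F1)** Every $v\in U_p$ starts a play with payoff $p$ that stays in $U_p$, namely a subgame outcome of $\sigma$.
- **(F2)** If $v\in V_i$ and $(v,v')\in E$, then $\lambda_i(v')\le\lambda_i(v)$. This follows from (1).
- **(F3)** A play that stays in $U_p$ and has payoff at least $p$ is consistent.

**Definition 4 (Closed witness).** A *closed witness* is a suffix-closed set of consistent plays that contains

- a play from $v_0$ with payoff $p^0$, and
- for all $i\in\Pi$ and $v\in V$, a play $\rho_{i,v}$ from $v$ with $\mathrm{Gain}_i(\rho_{i,v})\le\lambda_i(v)$.

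The *width* of a set of plays is the largest number of its plays that have the same first vertex.

Theorem 3 is a consequence of the next two lemmas.

**Lemma 5.** *A closed witness of width $W$ yields a weak SPE with payoff $p^0$ and size at most $2kW+1$.*

*Proof.* For each vertex, number the plays of the witness that start there with distinct elements of $[W]$. All players use the same machine, whose states are $m_0$ and the triples $(a,i,\beta)\in[W]\times\Pi\times\{0,1\}$.

A state and a vertex $v$ determine a *current play* from $v$. For $m_0$ and $v_0$, it is the play with payoff $p^0$. For $(a,i,\beta)$, it is play number $a$ from $v$, provided that this play exists and gives player $i$ a gain of at most $\beta$. Otherwise it is $\rho_{i,v}$.

Suppose that $v\in V_j$ and that the current play is $\rho=v\rho'$. The machine moves to the first vertex of $\rho'$. Its new state consists of the number of $\rho'$, the player $j$, and the bit $\mathrm{Gain}_j(\rho)$.

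If this move is made, the next current play is $\rho'$, by prefix-independence. Hence the subgame outcome is always the current play. If $j$ moves to any successor $v'$, then either the next current play passes the test on the stored bit, or it is $\rho_{j,v'}$. In the latter case,
$$\mathrm{Gain}_j(\rho_{j,v'})\le\lambda_j(v')\le\lambda_j(v)\le\mathrm{Gain}_j(\rho).$$
In both cases (1) holds. ∎

**Lemma 6.** *For $k\le n$, there is a closed witness of width $O(kN\tau)$.*

*Proof.* We start with two operations. By a strongly connected set we mean a set of the form $\mathrm{Inf}(\rho)$.

*Tours.* Let $C$ be strongly connected, with *targets* $t_0,\dots,t_{\mu-1}\in C$, repetitions being allowed. Define a map $(v,a)\mapsto(v',a')$ on $C\times\mathbb Z_\mu$. We set $a'=a+1$ if $v=t_a$, and $a'=a$ otherwise. The vertex $v'$ is a successor of $v$ in $C$ at minimum distance, within $C$, to $t_{a'}$. The projections of the orbits form a suffix-closed set of width at most $\mu$, with a play from every vertex of $C$. Each of these plays stays in $C$ and visits every target infinitely often.

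*Extension.* Suppose that a suffix-closed set has a play from every vertex of $Z$, that its plays stay in $Z$, and that every vertex of $U$ can reach $Z$ within $U$. Treat the vertices $v\in U\setminus Z$ by increasing distance to $Z$ within $U$. For each one, add a single play $v\rho$, where $\rho$ is an already available play from a closer successor. The set remains suffix-closed.

For every $(i,v)$, choose $p\in P(v)$ with $p_i=\lambda_i(v)$. Let $\mathcal Q$ be the set of pairs $(i,p)$ so obtained. Then $|\mathcal Q|\le kN$.

For a payoff $p$, choose a maximal family of pairwise disjoint sets $C\subseteq U_p$ of the form $\mathrm{Inf}(\rho)$ with $\mathrm{Gain}(\rho)=p$. By (F1) and maximality, every vertex of $U_p$ can reach their union within $U_p$. Take tours with $\mu$ targets in each $C$, and extend them to $U_p$. We obtain a suffix-closed set of width at most $\mu$, whose plays stay in $U_p$, with a play from each vertex of $U_p$. It remains to choose the targets.

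*Explicit Muller, Muller, Rabin, Streett, and Parity objectives.* For the first four classes, take all vertices of $C$ as targets. For Parity, take for each player a vertex of $C$ with the largest color. Then $\mu\le\tau$ and all the plays have payoff $p$. By (F3), the union of these sets, for $p^0$ and for the payoffs occurring in $\mathcal Q$, is a closed witness. Its width is at most $(kN+1)\tau$.

*Co-Büchi objectives.* Treat $p^0$ as in the Parity case. For $(i,p)\in\mathcal Q$, use a single target in each $C$, chosen in $F_i$ if $p_i=0$. The resulting plays have payoff at least $p$, because they eventually stay in some $C$. They give player $i$ exactly $p_i$. The union is a closed witness of width at most $kN+k$.

*Büchi objectives.* Again treat $p^0$ as in the Parity case. This time the pairs of $\mathcal Q$ will share their tours. Take a new index $0$ and put $F_0=\emptyset$. For $i\in\Pi\cup\{0\}$, call a strongly connected set $C$ *$i$-admissible* if it avoids $F_i$, and it meets $F_j$ whenever it contains a vertex $v\in V_j$ with $\lambda_j(v)=1$.

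The union of two intersecting $i$-admissible sets is $i$-admissible, so the maximal ones are disjoint. In each maximal set $C$, take tours with $k$ targets that hit every $F_j$ met by $C$. These tours are consistent. Over all $i$, they have width at most $k(k+1)$.

Now let $(i,p)\in\mathcal Q$. Put $i'=i$ if $p_i=0$, and $i'=0$ otherwise. Let $Z$ be the union of the maximal $i'$-admissible sets that meet $F_j$ for all $j$ with $p_j=1$. For a play $\rho$ given by (F1), the set $\mathrm{Inf}(\rho)$ is $i'$-admissible and meets all these $F_j$, so it lies in $Z$. We can therefore extend the tours of $Z$ to $U_p$, adding at most one play per vertex.

These tours and the new plays have payoff at least $p$ and give player $i$ exactly $p_i$. Each new play is consistent, since it is a path in $U_p$ followed by a consistent tour. The total width is at most $k+k(k+1)+kN$, and $k\le N$. ∎

**Weak SPEs without a constraint.** The next result shows that the lower bounds of Section 4 cannot hold without a constraint. Its first step, the use of bottom components, comes from [3].

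**Proposition 7.** *Every Boolean game with prefix-independent gain functions has a positional weak SPE.*

*Proof.* We grow a set $X$ of vertices, each with a chosen successor $f(v)\in X$. Let $p(v)$ be the payoff obtained by following $f$ from $v$. We may also *discard* an edge $(v,v')$ with $v\in V_i\setminus X$, $v'\in X$ and $p_i(v')=0$. We maintain two invariants.

1. Every vertex can reach $X$ without using discarded edges.
2. If $v\in X\cap V_i$ and $p_i(v)=0$, then every successor $v'$ of $v$ lies in $X$ and has $p_i(v')=0$.

Initially $X$ is the union of the bottom strongly connected components. In each of them, $f$ leads every vertex to one fixed simple cycle.

While $X\neq V$, take a non-discarded edge $(v,v')$ with $v\in V_i\setminus X$ and $v'\in X$. If $p_i(v')=1$, add $v$ to $X$ with $f(v)=v'$. Otherwise, if $v$ can reach $X$ by other non-discarded edges, discard $(v,v')$. Both operations preserve the invariants.

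In the remaining case, let $Y$ be the set of vertices reachable from $v$ by non-discarded edges other than $(v,v')$. It is disjoint from $X$. By the first invariant, each of its vertices can reach $v$ within $Y$. Add $Y$ to $X$, with $f$ following shortest paths to $v$ and then moving to $v'$. All vertices of $Y$ receive the payoff $p(v')$. Every edge from $Y$ either ends in $Y\cup\{v'\}$ or is discarded, so the invariants still hold.

Each step adds a vertex or discards an edge, so eventually $X=V$. The second invariant then gives (1). ∎

## 4 Lower bounds for prefix-independent objectives

In this section, we show that the factors in Theorem 3 are needed simultaneously, and that the witnesses of [1] cannot be shortened. Put
$$\Lambda=1+\frac{\log k\cdot\log\log n}{\log n}.$$
For $k\le n$ we have $\Lambda=O(\log\log n)$, and $\Lambda$ is bounded when $k\le n^{O(1/\log\log n)}$.

**Theorem 8.** *Let $6\le k\le n$.*

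1. *If $k\ge4\log n$, then $\mathrm{Mem}(n,k)=\Omega(k^2n\tau)$ for Explicit Muller, Muller, Rabin, Streett, Parity, and Co-Büchi objectives, and $\mathrm{Mem}(n,k)=\Omega(k^3+k^2n/\Lambda)$ for Büchi objectives.*
2. *Without this assumption, $\mathrm{Mem}(n,k)=\Omega(N\tau/k^2)$ for all seven classes.*

Part 2 says that Theorem 3 is optimal up to a polynomial in $k$ even when there are few players.

We recall the witnesses of [1]. A *lasso* is a play $h\ell^\omega$, and its length is that of $h\ell$. A *good symbolic witness* for a payoff $p$ consists of a lasso from $v_0$ with payoff $p$, and a lasso $\rho_{i,v'}$ from $v'$ for each player $i$ and each successor $v'$ of a reachable vertex of $V_i$. Whenever one of its lassoes $\rho$ visits $v\in V_i$ and $(v,v')\in E$, it must satisfy
$$\mathrm{Gain}_i(\rho_{i,v'})\le\mathrm{Gain}_i(\rho).\tag{2}$$
By [1], every payoff of a weak SPE has such a witness, with at most $nk+1$ lassoes of length at most $2n^2$.

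**Theorem 9.** *Let $n$ be large enough and $4\log n\le k\le n$. For each of the classes Explicit Muller, Muller, Rabin, and Streett, some game with at most $n$ vertices and $k$ players has an SPE payoff with the following property. Every good symbolic witness for it contains $\Omega(nk)$ lassoes, each of length $\Omega(n^2)$, with pairwise distinct sets $\mathrm{Inf}$.*

**A common frame.** All the games of this section have the shape shown in Figure 1. The parameters are integers $r,J\ge1$ and a set $I\subseteq[r]\times[J]$. The players are a *mediator*, *deviators* $d_1,\dots,d_r$, *sentinels* $c_1,\dots,c_r$, and some *claimants*.

```
 a_1 → … → a_i → … → a_r → ⊥
            ↓
           e_j → … → g_1 → … → g_r → o → rest of the core
            ↓         ↓         ↓
            ⊤         └───→ w ←─┘
                            ↓
                       s_1, …, s_r
```

*Figure 1: The frame.*

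- The *main line* is $v_0=a_1\to\dots\to a_r\to\bot$. The vertex $a_i$ belongs to $d_i$ and has an edge to the *entry* $e_j$ for each $(i,j)\in I$.
- The *selector* is an acyclic part that contains $e_1,\dots,e_J$. Each of its vertices belongs to a claimant and has two successors: $\top$, and a *forward* successor, which is $g_1$ or another selector vertex. Let $A_j$ be the set of claimants who own a vertex on the forward path from $e_j$ to $g_1$.
- The *core* contains a *corridor* $g_1\to\dots\to g_r\to o$. The vertex $g_\ell$ belongs to $c_\ell$ and has one further successor $w$, outside the core. The other core vertices belong to the mediator, and all their successors lie in the core.
- The vertex $w$ has successors $s_1,\dots,s_r$. The *sinks* $\bot,\top,s_1,\dots,s_r$ only have a self-loop. The mediator owns $w$ and the sinks.

A *core play* is a play from $g_1$ that stays in the core. It is *$(i,j)$-suitable* if $d_i$ loses it and all players of $A_j$ win it. The objectives will satisfy three conditions.

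- **(O1)** The mediator wins exactly the plays that end in $\bot$. Every other player loses at $\bot$ and wins at the other sinks, except that $c_\ell$ loses at $s_\ell$.
- **(O2)** The sentinels lose all core plays.
- **(O3)** An $(i,j)$-suitable play exists for every $(i,j)\in I$.

Intuitively, the mediator must punish the deviator $d_i$ while rewarding the claimants of $A_j$. At the same time, he must remember which sentinel has just moved.

**Lemma 10.** *Assume (O1)–(O3). Then the mediator wins in some SPE. Moreover, every weak SPE in which he wins has the following properties.*

1. *For each $(i,j)\in I$, some subgame outcome is $(i,j)$-suitable.*
2. *If $B$ distinct core plays are subgame outcomes, then the mediator's strategy has size at least $rB$.*

*Proof.* We first describe the SPE. Deviators follow the main line, claimants move forward, and sentinels follow the corridor. After $g_\ell w$ the mediator moves to $s_\ell$. In the core, after a move $a_ie_j$, he follows a fixed $(i,j)$-suitable play. If he has already left that play, his moves in the core are arbitrary.

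Consider any subgame and any unilateral deviation. The mediator either wins already or cannot reach $\bot$. The deviator $d_i$ only moves at $a_i$, where all his choices lose. A claimant who gets to move belongs to the relevant set $A_j$, so he wins already. If the sentinel $c_\ell$ gets to move, the play stays in the core or ends in $s_\ell$, and he loses in both cases. So no deviation is profitable.

Now take a weak SPE in which the mediator wins. Its outcome is $a_1\cdots a_r\bot^\omega$. By (1), player $d_i$ loses $\mathrm{out}(a_1\cdots a_ie_j)$. By (O1), this play follows the forward path and then stays in the core. Each player of $A_j$ could leave it for $\top$, so he wins it, again by (1). Its suffix from $g_1$ is thus an $(i,j)$-suitable subgame outcome.

For the second property, suppose that $\mathrm{out}(hg_1)$ is a core play. Let $m$ be the mediator's state after reading $hg_1\cdots g_\ell$. The sentinel $c_\ell$ loses this play, so by (1) he also loses after moving to $w$. Hence $\alpha(m,w)=s_\ell$, and $m$ determines $\ell$.

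The pair $(m,\ell)$ in turn determines the core play. Indeed, this play starts with $g_1\cdots g_\ell$, and each later move is either a corridor move or an output of the machine started in $m$. The $rB$ choices of a core play and an index $\ell$ therefore give distinct states. ∎

**Selectors.** We use two kinds of claimants. Each *pacer* owns one vertex on a final segment shared by all forward paths. The other claimants are *coders*. We write $A_j^0$ for the set of coders in $A_j$, and we require that $A_j^0\subseteq A_{j'}^0$ only if $j=j'$. Both of the following constructions achieve this with nonempty sets $A_j^0$.

- *Tree selector.* Let $J\ge2$ and $b=\lceil\log J\rceil$. The vertices are the binary words of lengths $1,\dots,b$, and the entries are $J$ words of length $b$. A forward move deletes the last letter, and words of length 1 lead to the shared segment (or to $g_1$ if there is no pacer). A word of length $\ell$ with last letter $\beta$ belongs to coder $(\ell,\beta)$. This uses at most $4J$ vertices and $2b$ coders.
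- *Flat selector.* With $q\ge2$ coders and $J\le\binom q{\lfloor q/2\rfloor}$, take $J$ distinct sets of $\lfloor q/2\rfloor$ coders and a separate path for each. This uses $J\lfloor q/2\rfloor$ vertices.

Below we only specify the objectives of deviators and claimants on core plays. In each class, the gains at the sinks can be set independently, and a player can be made to lose all core plays. So (O1) and (O2) can always be arranged.

**The cyclic core.** Let $I=[r]\times[J]$ and $t\ge1$. Besides the corridor, the *cyclic core* has three layers, and each arrow below stands for all possible edges:
$$o\to\{x_1,\dots,x_r\}\to\{y_1,\dots,y_J\}\to\{z_1,\dots,z_t\}\to g_1.$$
Let $X_{ij}$ consist of the corridor, $x_i$, $y_j$, and $z_1,\dots,z_t$.

**Lemma 11.** *In each case below, the cyclic core admits objectives satisfying (O1)–(O3) for which the mediator needs $r^2Jt$ states to win in a weak SPE:*

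- *Co-Büchi objectives, with $t=1$ and no pacer;*
- *Parity objectives, with $t$ pacers;*
- *Büchi objectives, with $J=1$, $t$ pacers and no coder;*
- *Explicit Muller, Muller, Rabin, or Streett objectives, with at most one pacer.*

*Except in the Co-Büchi case, a core play $\rho$ is $(i,j)$-suitable exactly when $\mathrm{Inf}(\rho)=X_{ij}$.*

*Proof.* Let $X=\mathrm{Inf}(\rho)$ for a core play $\rho$. It meets each layer. A coder $q$ wins if and only if $X$ avoids $\{y_j\mid q\notin A_j^0\}$. This is a Co-Büchi condition, hence also a Parity, Rabin, and Streett condition. If all players of $A^0_j$ win and $y_{j'}\in X$, then $A_j^0\subseteq A_{j'}^0$. So they all win if and only if $y_j$ is the only vertex of its layer in $X$. The other objectives are as follows.

- *Co-Büchi.* Player $d_i$ wins if and only if $x_i\notin X$.
- *Parity and Büchi.* Player $d_i$ wins if and only if $X$ contains some $x_{i'}$ with $i'\ne i$. Pacer number $m$ wins if and only if $z_m\in X$. These are Büchi conditions.
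- *Streett.* The deviators are as in the Parity case. A single pacer wins if and only if $X$ contains all of $z_1,\dots,z_t$.
- *Rabin.* There is no pacer. Player $d_i$ wins if and only if $X$ contains some $x_{i'}$ with $i'\neq i$, or misses some $z_m$.
- *Explicit Muller and Muller.* Use the gains of the Streett game when $X$ is one of the sets $X_{ij}$, and let everybody lose the other core plays. The families then have polynomial size. For Muller objectives, color the vertices injectively.

The last claim of the lemma follows from these definitions. In the Co-Büchi case, $\rho$ is $(i,j)$-suitable if and only if $x_i\in X$ and $y_j$ is the only vertex of its layer in $X$. Thus (O3) holds in all cases.

Moreover, for each $m\in[t]$, an $(i,j)$-suitable play has a suffix that starts with $g_1\cdots g_r\,o\,x_iy_jz_m$. Suffixes of subgame outcomes are subgame outcomes, so Lemma 10 applies with $B=rJt$. ∎

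**A core for Büchi objectives.** Büchi coders cannot forbid vertices. In the cyclic core, the mediator could satisfy all of them with a single play. We prevent this with a graph that falls into many small components, in a different way for each deviator.

**Definition 12 (Path system).** A *path system* is an undirected graph $H$ without isolated vertices, with pairwise disjoint vertex sets $Y_1,\dots,Y_J,Z$ and vertex sets $S_1,\dots,S_r$, such that, for $Y=\bigcup_jY_j$:

- every component of the induced subgraph $H[S_i]$ is a path with one end in $Y$, the other end in $Z$, and no inner vertex in $Y\cup Z$;
- no path is a component for two values of $i$.

Its *index set* is $I=\{(i,j)\mid S_i\cap Y_j\ne\emptyset\}$.

**Lemma 13.** *A path system, with a tree or flat selector and one pacer, gives a game with Büchi objectives that satisfies (O1)–(O3) and in which the mediator needs $r|I|$ states to win in a weak SPE.*

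*Proof.* The core consists of the corridor, the graph $H$ with its edges in both directions, and edges from $o$ to all vertices of $H$. Within the core, the Büchi set is $V(H)\setminus S_i$ for the deviator $d_i$, the union of the $Y_j$ with $q\in A_j^0$ for a coder $q$, and $Z$ for the pacer.

Let $(i,j)\in I$. Going back and forth along a component of $H[S_i]$ that meets $Y_j$ gives a suitable play, so (O3) holds.

Conversely, let $\rho$ be $(i,j)$-suitable. The set $\mathrm{Inf}(\rho)$ is connected and contained in $S_i$, and it meets both $Y$ and $Z$. It is therefore a whole component of $H[S_i]$. Its end in $Y$ lies in some $Y_{j'}$ with $A_j^0\subseteq A_{j'}^0$, so $j'=j$. Hence $\mathrm{Inf}(\rho)$ determines $(i,j)$, and Lemma 10 applies with $B=|I|$. ∎

**Lemma 14.** *Let $D\ge1$, $r\ge2$ and $L=\lceil 8\ln r/D\rceil$, and let $J$ be a positive multiple of $(4D)^D$. There is a path system with $64(L+1)J$ vertices and index set $[r]\times[J]$.*

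*Proof.* By taking disjoint copies, it is enough to treat $J=(4D)^D$. We identify $[J]$ with $\Gamma=\mathbb Z_{4D}^D$.

By Hoeffding's inequality, a Hamming ball of radius $D/4$ covers at most a fraction $e^{-D/8}$ of $\{-1,1\}^D$. A greedy choice thus gives a set $U\subseteq\{-1,1\}^D$ with $|U|\ge e^{D/8}$ and pairwise distances at least $D/4$. In particular $|U|^L\ge r$.

For $u\in U$ and $x\in\Gamma$, let $z\in\{0,\dots,4D-1\}$ be the residue of $\langle x,u\rangle$, and put $\chi_u(x)=\lfloor 2z/D\rfloor\in\{0,\dots,7\}$. For $u'\in U\setminus\{u\}$, the integer $\langle u-u',u\rangle$ is twice the distance between $u$ and $u'$, so it lies in $[D/2,2D]$. The residues for $x$ and $x+u'-u$ then differ by at least $D/2$. Hence, for $u,u'\in U$,
$$\chi_u(x+u'-u)=\chi_u(x)\iff u'=u.\tag{3}$$

The vertices of $H$ are the tuples $(\ell,x,a,b)\in\{0,\dots,L\}\times\Gamma\times\{0,\dots,7\}^2$. We join $(\ell-1,x,a,b)$ and $(\ell,y,a',b')$ when $y-x\in U$ and $b=a'$. Let $Y_x$ be the set of vertices $(0,x,a,b)$, and let $Z$ be layer $L$.

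Assign a distinct tuple $(u_1,\dots,u_L)\in U^L$ to each $i\in[r]$, and put
$$S_i=\big\{\big(\ell,\ x,\ \chi_{u_\ell}(x-u_\ell),\ \chi_{u_{\ell+1}}(x)\big)\ \big|\ 0\le\ell\le L,\ x\in\Gamma\big\}.$$
Here the third coordinate is $0$ when $\ell=0$, and the fourth is $0$ when $\ell=L$. By (3), the vertices of $S_i$ indexed by $(\ell-1,x)$ and $(\ell,y)$ are adjacent exactly when $y=x+u_\ell$. So $H[S_i]$ consists of disjoint paths, one from each $Y_x$ to $Z$. The successive differences along such a path determine the tuple, and hence $i$. ∎

**Choice of the parameters.** We can now prove both theorems.

*Proof of Theorem 8.* Since $k\le n$ and $\mathrm{Mem}(n,k)\ge1$, we may assume that $n$ is large.

For Part 1, take $r=\lfloor k/20\rfloor$, $J=\lfloor n/20\rfloor$, and the tree selector. Apply Lemma 11 with $t=1$ for Co-Büchi, $t=r$ for Parity, and $t=J$ for Explicit Muller, Muller, Rabin, and Streett objectives. The number of players is at most $1+3r+2\lceil\log J\rceil\le k$. The number of vertices is at most
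$$5r+5J+t+4\le 11n/20+4\le n.$$
The lower bound is $r^2Jt=\Omega(k^2n\tau)$.

For Büchi objectives, Lemma 11 with $J=1$ and $t=r$ gives $\Omega(k^3)$. Next, let $D$ be the largest integer with $(4D)^D\le\sqrt n$. Then $D=\Theta(\log n/\log\log n)$, so $L=O(\Lambda)$ in Lemma 14. Let $J$ be the largest multiple of $(4D)^D$ that is at most $n/(200(L+1))$, so that $J=\Omega(n/\Lambda)$. With the tree selector, the game of Lemma 13 has at most $k$ players and at most $64(L+1)J+4J+3r+5\le n$ vertices. It gives the bound $r^2J=\Omega(k^2n/\Lambda)$.

For Part 2, take $r=1$ and the flat selector with $q=k-4$ and
$$J=\min\Big(\binom q{\lfloor q/2\rfloor},\ \Big\lceil\frac n{2k}\Big\rceil\Big)=\Omega(N/k).$$
Apply Lemma 11 with $t=1$ for Parity and Co-Büchi objectives, and with $t=\lfloor n/20\rfloor$ for Explicit Muller, Muller, Rabin, and Streett objectives. For Büchi objectives, apply Lemma 13 to a matching with $J$ edges. These games have at most $k$ players and at most $3n/4+n/6+n/20+O(1)\le n$ vertices. The resulting bounds, $Jt$ and $J$, are $\Omega(N\tau/k^2)$. ∎

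*Proof of Theorem 9.* Take the game of Part 1 with $t=J$, and replace $o$ by a path of $t$ mediator vertices, which we include in every $X_{ij}$. The game has at most $12n/20+4\le n$ vertices. It still has an SPE in which the mediator wins.

A good symbolic witness for this payoff contains $a_1\cdots a_r\bot^\omega$. By (2), player $d_i$ loses $\rho_{d_i,e_j}$. This lasso therefore follows the forward path and then stays in the core. Applying (2) to the edges towards $\top$ shows that all players of $A_j$ win it. So $\mathrm{Inf}(\rho_{d_i,e_j})=X_{ij}$, as in Lemma 11.

These $rJ=\Omega(nk)$ sets are distinct. The cycle of each such lasso visits all of $z_1,\dots,z_t$, and crosses the new path between any two of these visits. Its length is at least $t^2=\Omega(n^2)$. ∎

Notice that the memory results adapt to machines that read edges instead of vertices. Such a machine sees every deviation and its author, so $W$ states suffice in Lemma 5. In Lemma 10, its state on arrival at $g_1$ still determines the core play, so it needs $B$ states. In that model, the bounds of Theorem 3 and of Part 1 of Theorem 8 are thus all divided by $k$.

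## 5 Reachability and Safety objectives

For these objectives, an equilibrium may have to distinguish three situations for each player: his gain is already decided, he has been promised a win, or neither. The size of the graph limits how many sets of promises can arise.

**Theorem 15.** *For Reachability objectives and for Safety objectives, $\mathrm{Mem}(n,k)=O(k^3\Phi(n,k))$. There is a constant $\gamma$ such that $\mathrm{Mem}(n,k)=\Omega(\Phi(n,k)/k^4)$ whenever $k\ge3$ and $n\ge\gamma k^2$.*

For Reachability objectives, weak SPEs and SPEs coincide [1, full version, Proposition 9]. In that case both bounds hold for SPEs.

*Proof of the upper bound.* As $\Phi$ is monotone, we may assume that there are exactly $k$ players. For a finite or infinite path $\pi$, let $S(\pi)$ be the set of players $i$ such that $\pi$ visits $F_i$. The payoff of a play $\rho$ depends only on its *final set* $S(\rho)$.

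Fix a weak SPE $\sigma$, and let $T^0$ be the final set of its outcome. Call a triple $(v,S,T)$ *feasible* if some history $hv$ has $S(hv)=S$ and $S(h\cdot\mathrm{out}(hv))=T$. Then $S\subseteq T$. The *successors* of this triple are the feasible triples $(v',S\cup S(v'),T)$ with $(v,v')\in E$.

By following $\sigma$, we see that every feasible triple has a successor and can reach a triple with $S=T$. Let $f$ select a successor of each feasible triple, on a shortest such path when $S\ne T$. Iterating $f$ always produces the final set $T$.

For each pair $(v,S)$ that arises from a history, and each player $i$, choose a feasible triple $(v,S,T_i(v,S))$ that minimizes the gain of $i$. These triples, together with $(v_0,S(v_0),T^0)$, are the *seeds*. Let $\mathcal C$ be the union of their orbits under $f$. Let $\mathcal K$ be the set of pairs $(S,T)$ that occur in $\mathcal C$.

Call $S$ *large* if $2^{k-|S|}\le n$, and *small* otherwise. A large set $S$ occurs in at most $2^{k-|S|}$ pairs. A pair whose first set is small lies on the orbit of a seed whose first set is small. Apart from the initial seed, there are at most $nk$ seeds for each small set, and each orbit contributes at most $k+1$ pairs. Therefore
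$$|\mathcal K|\le(k+1)\big(k\,\Phi(n,k)+1\big).$$

All players use a machine with states $\{m_0\}\cup(\mathcal K\times\Pi)$. Initially, the *current triple* is $(v_0,S(v_0),T^0)$. In state $(S,T,i)$ at vertex $v$, let $S'=S\cup S(v)$. The current triple is $(v,S',T)$ if this belongs to $\mathcal C$, and $(v,S',T_i(v,S'))$ otherwise. The machine moves according to $f$. It stores the two sets of the current triple and the owner of $v$.

After any history, the first set of the current triple is the set $S(\cdot)$ of that history. Since $\mathcal C$ is closed under $f$, the second set is the final set obtained by following the machine. In particular the new profile has the same payoff as $\sigma$.

It remains to check (1). Suppose that the current triple is $(v,S,T)$ with $v\in V_i$, and that $i$ moves to $v'$. If $T$ is kept, his gain does not change. Otherwise $T$ is replaced by $T_i(v',S\cup S(v'))$. Apply (1) to $\sigma$ at a history that makes $(v,S,T)$ feasible. It gives a feasible triple $(v',S\cup S(v'),T')$ such that $T'$ is no better for $i$ than $T$. By minimality, the replacement is no better either. ∎

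*Proof of the lower bound.* The players are a *mediator*, an *adversary*, and a set $Q$ of $q=k-2$ other players. Let $J\ge1$.

*A family of sets.* Choose $R_1,\dots,R_J\subseteq Q$ independently and uniformly at random. For a fixed $S\subseteq Q$, the sets $R_j\setminus S$ are independent and uniform among $M=2^{q-|S|}$ values. The expected number of distinct values is
$$M\big(1-(1-1/M)^J\big)\ge M\big(1-e^{-J/M}\big)\ge\tfrac12\min(J,M).$$
Summing over $S$, we can fix the sets $R_j$ so that there are at least $\Phi(J,q)/2$ distinct pairs $(S,O)$ with $O=R_j\setminus S$ for some $j$. For suitable sizes $s$ and $t$, the set $\mathcal D$ of such pairs with $|S|=s$ and $|O|=t$ satisfies
$$|\mathcal D|\ge\frac{\Phi(J,q)}{2(q+1)^2}.$$

*Gadgets.* There are three sinks $\top,\bot_1,\bot_2$. A *mark* of $p\in Q$ is a vertex of $F_p$ with a single successor. A *check* of $p$ is a vertex owned by $p$ with two successors: $\top$ and a forward one.

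For $P\subseteq Q$ and $0\le m\le|P|$, a *chooser* lets its owner select any $m$-element subset of $P$. The play passes through a mark of each selected player or, in a second version, through a check of each selected player. A chooser is an acyclic graph with $O(q^2)$ vertices. It examines the players of $P$ in turn, counts the selected ones, and only offers choices that allow the count to end at $m$.

*The game.* A play has three stages.

1. The adversary picks an index $j$ that contributes to $\mathcal D$. With two choosers private to $j$, he marks $|R_j|-t$ players of $R_j$ and $s-|R_j|+t$ players of $Q\setminus R_j$. He can thus mark exactly the sets $S$ such that $|S|=s$ and $O=R_j\setminus S$ has size $t$.
2. The play passes through a check of each player of $R_j$. It then reaches a vertex $b$ of the adversary, common to all $j$.
3. At $b$, the adversary chooses one of two tests. In *Test 1*, the mediator selects $s$ players of $Q$ to be checked, and the play ends in $\bot_1$. In *Test 2*, the mediator marks $t$ players of $Q$ (Reachability) or $q-t$ players of $Q$ (Safety), and the play ends in $\bot_2$.

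The adversary wins if and only if the play ends in $\top$, and the mediator wins otherwise. Every play ends in a sink, so both goals can be written as Reachability objectives and as Safety objectives. For $p\in Q$, the set $F_p$ consists of his marks, together with $\top$ for Reachability and with $\bot_1$ for Safety.

In both versions, the gain of a player of $S$ is decided after Stage 1. A player of $Q\setminus S$ wins at $\top$ and loses at $\bot_1$. The game has at most $\gamma k^2J$ vertices, for an absolute constant $\gamma$.

*The mediator wins in some SPE.* Prescribe that all checks are passed forward. In Test 1 the mediator selects $S$. In Test 2 he marks $O$ (Reachability) or $Q\setminus O$ (Safety). The adversary plays arbitrarily in Stage 1 and chooses Test 2. After the first disobedience of a player other than the adversary, switch to any SPE of the remaining game. One exists by backward induction, since the horizon is finite.

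For the same reason, it is enough to consider one-shot deviations at histories without such a disobedience. There the mediator wins, and every move of the adversary loses. A player who is checked either belongs to $S$, so that his gain is decided, or is checked in Stage 2 and belongs to $O$, so that he wins in Test 2. Hence the profile is an SPE.

*The mediator needs $|\mathcal D|$ states.* Take any weak SPE in which he wins. Let $(S,O)\in\mathcal D$, and let $hb$ be a corresponding history through Stages 1 and 2.

By induction, the adversary loses in the subgame at every prefix of $hb$. At his own vertices, the step follows from (1). At a check, the fact that he loses forces the profile to move forward. By (1) again, he also loses after choosing either test. So all checks of Test 1 are passed forward too.

A player outside $S$ who was checked in Test 1 would gain by moving to $\top$. Thus the mediator selects a subset of $S$ in Test 1, and by cardinality he selects $S$.

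Each player of $O$ was checked in Stage 2, and the profile moves forward from there to $b$. By (1), he wins in the subgame at $hb$. If $O\ne\emptyset$, the profile must therefore choose Test 2. By cardinality, the mediator then marks exactly $O$ (Reachability) or exactly $Q\setminus O$ (Safety). If $O=\emptyset$, this is his only option in Test 2.

The mediator's state after reading $hb$ determines his selections in both tests. It therefore determines $(S,O)$, and he has at least $|\mathcal D|$ states.

Finally, take $J=\lfloor n/(\gamma k^2)\rfloor\ge n/(2\gamma k^2)$. Termwise, $\Phi(J,q)\ge(J/n)\Phi(n,q)$. Separating the sets $S$ according to whether they contain the last player gives $\Phi(n,k)\le3\Phi(n,k-1)$, so $\Phi(n,q)\ge\Phi(n,k)/9$. Hence $|\mathcal D|=\Omega(\Phi(n,k)/k^4)$. ∎

Let $H_2$ denote the binary entropy function.

**Corollary 16.** *For Reachability and for Safety objectives, and for large $k$, the following hold up to factors polynomial in $k$. If $n\ge\gamma k^2$ is polynomial in $k$, then $\mathrm{Mem}(n,k)$ is $2^k$. If $n=\lceil2^{\theta k}\rceil$ for a fixed $\theta>0$, then $\mathrm{Mem}(n,k)$ is $2^{\varphi(\theta)k}$, where*
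$$\varphi(\theta)=\begin{cases}1+\theta&\text{if }\theta\le1/2,\\ H_2(\theta)+\theta&\text{if }1/2\le\theta\le2/3,\\ \log3&\text{if }\theta\ge2/3.\end{cases}$$
*The supremum of $\mathrm{Mem}(n,k)$ over all $n$ is $3^k$.*

*Proof.* We have $2^k\le\Phi(n,k)\le\min(n2^k,3^k)$, with $\Phi(n,k)=3^k$ for $n\ge2^k$. This gives the first and last claims. Up to polynomial factors, the sum $\Phi(n,k)=\sum_u\binom ku\min(n,2^u)$ equals its largest term. Its exponent is therefore the maximum of $H_2(\beta)+\min(\theta,\beta)$ over $\beta\in[0,1]$. In the three cases, this maximum is attained at $\beta=1/2$, $\beta=\theta$ and $\beta=2/3$ respectively. ∎

## 6 Conclusion and future work

For $4\log n\le k\le n$, we have determined the memory of constrained weak SPEs up to a constant factor for six of the seven prefix-independent classes. We have also shown that the symbolic witnesses of [1] have optimal size for four of them. For Reachability and Safety objectives with $n\ge\gamma k^2$, we have determined the memory up to a polynomial in $k$.

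For Büchi objectives, we have not removed the factor $\Lambda=O(\log\log n)$. A bipartite graph whose edges are partitioned into induced matchings (a Ruzsa–Szemerédi graph) is a path system with paths of length one. By Lemma 13, such a graph with at most $n/10$ vertices and $\lfloor k/20\rfloor$ matchings of size $\Omega(n)$ gives the lower bound $\Omega(nk^2)$. Lowering our upper bound in this range would therefore rule out these graphs.

Our lower bounds hold for SPEs, but our upper bounds are only shown to transfer for Reachability objectives. It would be interesting to determine how much additional memory is needed to resist infinitely many deviations, in particular for Parity objectives.
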